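# A Short Proof of the Strong Convergence of the Ishikawa Subgradient Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Duc et al. that the Ishikawa subgradient extragradient method converges strongly to a common solution of a pseudomonotone, Lipschitz-type equilibrium problem and a fixed point problem for a quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at zero. The proof needs no preliminary bound on the iterates, no case distinction, no auxiliary lemma on real sequences and no variational characterization of the limit. It also allows weaker conditions on the parameters. We make explicit two conventions on which the original proof relies: the convexity, Lipschitz-type and fixed point assumptions hold on a set containing the iterates, and each half-space contains the feasible set. An example shows that the theorem is false without the second convention.

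**Keywords:** Equilibrium problem; quasi-nonexpansive mapping; subgradient extragradient method; Halpern iteration; strong convergence

**Mathematics Subject Classification:** 90C33; 47J25; 65K15

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $C\subset\mathbb H$ is nonempty, closed and convex. For a bifunction $f$ with $f(x,x)=0$, the equilibrium problem [1] asks for a point of

$$Sol(C,f)=\{p\in C: f(p,v)\ge 0\ \text{ for all } v\in C\}.$$

Given also a mapping $T$ with fixed point set $Fix(T)$, we look for the point of $\Omega=Sol(C,f)\cap Fix(T)$ nearest to a prescribed anchor $x^g$.

Methods for this problem usually pair a fixed point iteration, such as that of Mann [2], Ishikawa [3] or Halpern [4], with an extragradient step [5]. Following Censor, Gibali and Reich [6], the second subproblem of that step can be posed on a half-space. Hieu [7] obtained a strongly convergent method of this kind when the Lipschitz-type constants of $f$ are known. Duc et al. [8] introduced a variant with an Ishikawa step and adaptive stepsizes, and proved its strong convergence without knowledge of these constants [8, Theorem 1].

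Their proof first shows that the iterates are bounded. It then derives a recursion containing the term $\langle x^g-x^*,t^k-x^*\rangle$, where $x^*=P_\Omega(x^g)$ and $t^k$ is the anchored iterate, and controls this term by the variational characterization of $P_\Omega$. It ends with two cases, treated with the lemmas of Xu [9] and Maingé [10].

There are known ways to shorten such an ending. The two cases can be moved into a lemma on real sequences [11, 12] or into a general convergence theorem [13, 14]. In $\mathbb R^n$, Barros et al. [15] use a level-crossing lemma. Closest to our argument is the device of dividing the residual by the anchoring parameter and including the quotient in the error term of Xu's lemma, which avoids the two cases. We recall this device from work on split feasibility and split fixed point problems, such as [16, 17], and have not traced its first use. In the versions known to us, these arguments still require the bound on the iterates and the variational characterization of the limit.

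In this paper we remove those two steps as well. We expand $\|t^k-x^*\|^2$ exactly and keep the negative term, which gives

$$\|x^{k+1}-x^*\|^2\le(1-\theta_k)\|x^k-x^*\|^2+\theta_k\big(\|x^*-x^g\|^2-\Phi_k\big),\qquad \Phi_k=\|t^k-x^g\|^2+\frac{\beta_k}{\lambda_k}r_k .$$

Here $\sum\theta_k=\infty$, $r_k\geq 0$ is a residual, and $\beta_k/\lambda_k\to\infty$. Thus $\Phi_k$ is a penalized objective for the problem of minimizing $\|\cdot-x^g\|^2$ over $\Omega$. An upper bound on $\Phi_k$ both confines $t^k$ to a ball and forces the residual to zero. A single use of weak compactness then gives $\liminf\Phi_k\ge\|x^*-x^g\|^2$, and the theorem follows. Comparing distances to the anchor in this way is familiar from penalty methods and from Haugazeau-type methods [18]. Our contribution is its combination with the quotient device in the recursion above, which we have not seen elsewhere.

Section 2 collects the elementary facts we use. Section 3 contains the algorithm, the two conventions needed to read [8, Theorem 1] correctly, and the proof. Section 4 shows that the convention on the half-spaces cannot be dropped, and Section 5 concludes.

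## 2. Preliminaries

Let $D$ be a closed convex set with $C\subset D\subset\mathbb H$. Let $f:D\times D\to\mathbb R$ satisfy $f(x,x)=0$, and let $T:D\to D$. We write $\rightharpoonup$ for weak convergence and $P_S(x)$ for the point of $S$ nearest to $x$, when it exists and is unique. We also put

$$\partial_2f(x,y)=\{w\in\mathbb H: f(x,v)-f(x,y)\ge\langle w,v-y\rangle\ \text{ for all }v\in D\}.$$

**Definition 1.**

(a) $f$ is *pseudomonotone on $C$ with respect to $Sol(C,f)$* if $f(y,p)\le0$ for all $y\in C$ and $p\in Sol(C,f)$.

(b) $f$ is *Lipschitz-type continuous on $D$* if there is $L>0$ such that
$$f(x,z)-f(x,y)-f(y,z)\le L\big(\|x-y\|^2+\|y-z\|^2\big)\quad\text{for all }x,y,z\in D.$$

(c) $T$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in D$ and $p\in Fix(T)$.

(d) $I-T$ is *demiclosed at zero* if $q^k\in D$, $q^k\rightharpoonup q$ and $q^k-Tq^k\to0$ imply $Tq=q$.

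Bounded sequences in $\mathbb H$ have weakly convergent subsequences, and closed convex sets are weakly closed. For $\alpha+\beta+\gamma=1$, expanding the squares gives

$$\|\alpha a+\beta b+\gamma c\|^2=\alpha\|a\|^2+\beta\|b\|^2+\gamma\|c\|^2-\alpha\beta\|a-b\|^2-\alpha\gamma\|a-c\|^2-\beta\gamma\|b-c\|^2. \tag{2.1}$$

If $K$ is nonempty, closed and convex, $\varphi:K\to\mathbb R$ is convex and lower semicontinuous, and $\rho>0$, then $\rho\varphi+\frac12\|\cdot-x\|^2$ has a unique minimizer $z$ on $K$ [19]. Comparing its values at $z$ and $z+\tau(v-z)$, using convexity, dividing by $\tau$ and letting $\tau\downarrow0$ gives

$$\langle x-z,v-z\rangle\le\rho\big(\varphi(v)-\varphi(z)\big)\quad\text{for all }v\in K. \tag{2.2}$$

## 3. Main results

We work under the following conditions.

**Assumption $\mathcal A$.**

- $(A_1)$ For each $v\in C$, $f(\cdot,v)$ is weakly sequentially upper semicontinuous on $C$.
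- $(A_2)$ For each $x\in D$, $f(x,\cdot)$ is convex and lower semicontinuous on $D$.
- $(A_3)$ $f$ is pseudomonotone on $C$ with respect to $Sol(C,f)$.
- $(A_4)$ $f$ is Lipschitz-type continuous on $D$.
- $(A_5)$ $T$ is quasi-nonexpansive and $I-T$ is demiclosed at zero.

**Algorithm 3.1** (Duc et al. [8]).

*Initialization.* Choose $x^0,x^g\in D$, $\rho_0>0$ and $\delta\in(0,1)$. Choose $\lambda_k\in(0,1)$, $\mu_k\in[0,1]$, $\alpha_k\ge0$ and $\beta_k,\gamma_k>0$ with $\alpha_k+\beta_k+\gamma_k=1$.

*Iteration $k$* ($k=0,1,2,\dots$).

*Step 1.* Compute
$$y^k=\operatorname{argmin}\Big\{\rho_kf(x^k,y)+\tfrac12\|y-x^k\|^2:y\in C\Big\}.$$

*Step 2.* Choose $w^k\in\partial_2f(x^k,y^k)$ such that
$$C\subset H_k:=\{x\in\mathbb H:\langle x^k-\rho_kw^k-y^k,x-y^k\rangle\le0\},$$
and compute
$$z^k=\operatorname{argmin}\Big\{\rho_kf(y^k,y)+\tfrac12\|y-x^k\|^2:y\in H_k\cap D\Big\}.$$

*Step 3.* Compute
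$$t^k=\lambda_kx^g+(1-\lambda_k)z^k,\qquad u^k=\mu_kx^k+(1-\mu_k)Tx^k,\qquad x^{k+1}=\alpha_ku^k+\beta_kz^k+\gamma_kTt^k .$$
With
$$e_k=\|x^k-y^k\|^2+\|z^k-y^k\|^2,\qquad \Delta_k=f(x^k,z^k)-f(x^k,y^k)-f(y^k,z^k),$$
set $\rho_{k+1}=\min\{\delta e_k/(2\Delta_k),\rho_k\}$ if $\Delta_k>0$, and $\rho_{k+1}=\rho_k$ otherwise.

**Remark 1.** This formulation differs from the printed one in [8] by making two conventions explicit.

(i) *The domain.* The assumptions in [8] are stated on $C$, but the proof there applies them at $x^k$, $z^k$ and $t^k$, which can lie outside $C$. The set $D$ covers both ways of resolving this. If the data are given only on $C$, with $f(x,\cdot)=+\infty$ elsewhere, or if the iterates stay in $C$, take $D=C$. If the data satisfy the assumptions on the whole space, take $D=\mathbb H$.

(ii) *The subgradient.* The inclusion $C\subset H_k$ is not written in [8], but it is what justifies substituting $x^*$ to obtain [8, (3.2)]. A suitable $w^k$ exists in both situations of (i). For $D=C$, inequality (2.2) shows that $w^k=(x^k-y^k)/\rho_k$ works. For $D=\mathbb H$, the function $f(x^k,\cdot)$ is continuous, so the optimality condition for Step 1 provides a subgradient $w^k$ with $x^k-\rho_kw^k-y^k$ normal to $C$ at $y^k$ [19]. In particular, the inclusion is automatic if $D=\mathbb H$ and $f(x^k,\cdot)$ is differentiable.

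**Theorem 1.** *Suppose that Assumption $\mathcal A$ holds, that $\Omega=Sol(C,f)\cap Fix(T)$ is nonempty, and that*

$$\frac{\lambda_k}{\beta_k}\to0,\qquad\sum_{k=0}^\infty\gamma_k\lambda_k=\infty. \tag{3.1}$$

*Then $P_\Omega(x^g)$ is well defined, and any sequences $\{x^k\},\{y^k\},\{z^k\}$ generated by Algorithm 3.1 converge strongly to it.*

In [8], $\beta_k$ and $\gamma_k$ are bounded away from zero, $\lambda_k\to0$ and $\sum\lambda_k=\infty$, so (3.1) holds. The weak continuity of $f$ assumed there implies $(A_1)$. Hence Theorem 1 contains [8, Theorem 1], read as in Remark 1. The further conditions $\mu_k\to1$ and $\inf\alpha_k>0$ of [8] are not needed.

We begin with the standard extragradient estimate (compare [5, 7, 8]). Keeping the test point arbitrary lets us use it both for descent and for identifying a weak limit.

**Lemma 1.** *Under $(A_2)$ and $(A_4)$, the sequence $\{\rho_k\}$ has a positive limit. With $\sigma=(1-\delta)/2$, there is $N$ such that*

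$$\|z^k-v\|^2+\sigma e_k\le\|x^k-v\|^2+2\rho_kf(y^k,v)\quad\text{for all }v\in C,\ k\ge N. \tag{3.2}$$

*Proof.* Since $\Delta_k\le Le_k$, the nonincreasing sequence $\{\rho_k\}$ is bounded below by $\min\{\rho_0,\delta/(2L)\}$. It therefore has a positive limit, and $\rho_k/\rho_{k+1}\to1$. The stepsize rule gives $2\rho_{k+1}\Delta_k\le\delta e_k$. As $\delta<1-\sigma$, there is $N$ with $2\rho_k\Delta_k\le(1-\sigma)e_k$ for all $k\ge N$.

Let $v\in C\subset H_k\cap D$. By (2.2), and by $z^k\in H_k\cap D$ and $w^k\in\partial_2f(x^k,y^k)$,

$$\begin{aligned}
\langle x^k-z^k,v-z^k\rangle&\le\rho_k\big(f(y^k,v)-f(y^k,z^k)\big),\\
\langle x^k-y^k,z^k-y^k\rangle&\le\rho_k\langle w^k,z^k-y^k\rangle\le\rho_k\big(f(x^k,z^k)-f(x^k,y^k)\big).
\end{aligned}$$

Add these inequalities and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ to get

$$\|z^k-v\|^2-\|x^k-v\|^2+e_k\le2\rho_kf(y^k,v)+2\rho_k\Delta_k .$$

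For $k\ge N$ this gives (3.2). $\square$

*Proof of Theorem 1.* By $(A_1)$ and $(A_5)$, $\Omega$ is weakly sequentially closed, so it contains a point nearest to $x^g$. Let $x^*$ be any such point. We show that $x^k\to x^*$, which also proves that $x^*$ is unique. Put

$$d=\|x^*-x^g\|,\qquad s_k=\|x^k-x^*\|^2,\qquad\theta_k=\gamma_k\lambda_k,$$

$$\Phi_k=\|t^k-x^g\|^2+\frac{\beta_k}{\lambda_k}\big(\sigma e_k+\|Tt^k-z^k\|^2\big).$$

**The recursion.** Let $k\ge N$. By $(A_5)$ we have $\|u^k-x^*\|^2\le s_k$. By (3.2) and $(A_3)$,

$$\|z^k-x^*\|^2+\sigma e_k\le s_k. \tag{3.3}$$

Using $(A_5)$, the two-point case of (2.1), and $\|t^k-x^g\|=(1-\lambda_k)\|z^k-x^g\|$, we get

$$\begin{aligned}
\|Tt^k-x^*\|^2\le\|t^k-x^*\|^2&=(1-\lambda_k)\|z^k-x^*\|^2+\lambda_kd^2-\lambda_k(1-\lambda_k)\|z^k-x^g\|^2\\
&\le(1-\lambda_k)s_k+\lambda_k\big(d^2-\|t^k-x^g\|^2\big).
\end{aligned}$$

Insert these three bounds into (2.1), and use $\gamma_k\le1$ in the term containing $e_k$:

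$$\begin{aligned}
s_{k+1}&\le\alpha_k\|u^k-x^*\|^2+\beta_k\|z^k-x^*\|^2+\gamma_k\|Tt^k-x^*\|^2-\beta_k\gamma_k\|Tt^k-z^k\|^2\\
&\le(1-\theta_k)s_k+\theta_k\big(d^2-\Phi_k\big).
\end{aligned} \tag{3.4}$$

**The penalty bound.** We claim that $\liminf_{k\to\infty}\Phi_k\ge d^2$. If not, there is $R\in(0,d)$ such that $\Phi_k\le R^2$ along a subsequence. All limits in this part of the proof are taken along it.

Since $\|t^k-x^g\|\le R$, we may assume that $t^k\rightharpoonup q$ with $\|q-x^g\|\le R$. Since $\lambda_k\le\lambda_k/\beta_k\to0$, we also have

$$e_k\to0,\qquad Tt^k-z^k\to0,\qquad t^k-z^k=\frac{\lambda_k}{1-\lambda_k}(x^g-t^k)\to0 .$$

So $x^k$, $y^k$, $z^k$ and $Tt^k$ all differ from the bounded sequence $t^k$ by terms tending to zero in norm. In particular, $Tq=q$ by $(A_5)$, and $y^k\rightharpoonup q$, so $q\in C$. For each $v\in C$, (3.2) gives

$$f(y^k,v)\ge\frac{\|z^k-v\|^2-\|x^k-v\|^2}{2\rho_k}\longrightarrow0,$$

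and hence $f(q,v)\ge0$ by $(A_1)$. Thus $q\in\Omega$ and $\|q-x^g\|<d$, contradicting the choice of $x^*$.

**Convergence.** Let $\varepsilon>0$, and choose $M\ge N$ with $d^2-\Phi_k\le\varepsilon$ for all $k\ge M$. For these $k$, (3.4) gives $s_{k+1}-\varepsilon\le(1-\theta_k)(s_k-\varepsilon)$. Since $\sum\theta_k=\infty$,

$$s_{k+1}-\varepsilon\le(s_M-\varepsilon)\prod_{j=M}^k(1-\theta_j)\longrightarrow0 .$$

As $\varepsilon$ is arbitrary, $x^k\to x^*$. By (3.3), $z^k\to x^*$ and $e_k\to0$, so $y^k\to x^*$ as well. $\square$

The two special cases considered in [8] follow at once. The first is $T=I$.

**Corollary 1.** *Assume $(A_1)$–$(A_4)$, (3.1) and $Sol(C,f)\ne\emptyset$. Then the sequences $\{x^k\},\{y^k\},\{z^k\}$ of Algorithm 3.1 with $T=I$ converge strongly to $P_{Sol(C,f)}(x^g)$.*

The second concerns variational inequalities. Let $D=\mathbb H$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F:\mathbb H\to\mathbb H$ is Lipschitz continuous. Then $(A_2)$ holds, and so does $(A_4)$, because $f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle$. Steps 1 and 2 become

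$$y^k=P_C\big(x^k-\rho_kF(x^k)\big),\qquad w^k=F(x^k),\qquad z^k=P_{H_k}\big(x^k-\rho_kF(y^k)\big).$$

(We read $w^k=x^k$ in [8, Algorithm 3.3] as a misprint for $w^k=F(x^k)$.)

**Corollary 2.** *In this setting, assume $(A_1)$, $(A_3)$, $(A_5)$, (3.1) and $\Omega\ne\emptyset$. Then $\{x^k\},\{y^k\},\{z^k\}$ converge strongly to $P_\Omega(x^g)$.*

## 4. An example

If Step 2 is allowed to use an arbitrary subgradient, as in the literal wording of [8], the conclusion can fail.

**Example 1.** Let $C=D=\mathbb H=\mathbb R^2$, and define

$$J(v_1,v_2)=(-v_2,v_1),\qquad\varphi(v)=\max\{0,v_1-1\},\qquad T(v_1,v_2)=(v_1,-v_2),$$

$$f(x,y)=\langle Jx,y\rangle+\varphi(y)-\varphi(x).$$

The bifunction $f$ is continuous, and it is convex and subdifferentiable in $y$. It satisfies $f(x,y)+f(y,x)=0$ and

$$f(x,z)-f(x,y)-f(y,z)=\langle J(x-y),z-y\rangle .$$

The mapping $T$ is a linear isometry. So all assumptions of [8] on $f$ and $T$ hold, and $0\in\Omega$. Choose $x^0=x^g=(1,0)$, $\rho_0=1$, any $\delta\in(0,1)$, and

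$$\lambda_k=\frac1{k+2},\qquad\mu_k=1,\qquad\alpha_k=\frac{1+\lambda_k}3,\qquad\beta_k=\frac{1-\lambda_k}3,\qquad\gamma_k=\frac13 .$$

These parameters satisfy the conditions of [8].

Suppose that $x^k=(1,0)$ and $\rho_k=1$. Then $y^k=(1,-1)$ and $\partial_2f(x^k,y^k)=[0,1]\times\{1\}$. The choice $w^k=(1,1)$ gives $H_k=\{v:v_1\ge1\}$, which does not contain $C$. Minimizing $v_1+v_2+\varphi(v)+\frac12\|v-x^k\|^2$ over $H_k$ gives $z^k=(1,-1)=y^k$. Hence $\Delta_k=0$ and $\rho_{k+1}=1$. Moreover, $Tt^k=(1,1-\lambda_k)$, so

$$x^{k+1}=\big(1,\,-\beta_k+\gamma_k(1-\lambda_k)\big)=(1,0).$$

By induction, $x^k=(1,0)$ for all $k$. This point is not in $\Omega$, since $f\big((1,0),(1,-1)\big)=-1$.

## 5. Conclusion

Under Assumption $\mathcal A$ and (3.1), with $\Omega\ne\emptyset$ and half-spaces containing $C$, the strong convergence of the Ishikawa subgradient extragradient method follows from the extragradient estimate, one recursion and one weak compactness argument. The simplification comes from keeping the term $-\|t^k-x^g\|^2$ in the recursion. This term supplies boundedness along the only subsequence where it is needed, and it identifies the limit directly as the solution nearest to the anchor.
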